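# Optimal Derivative-Free Convergence Rates for Subanalytic Optimization on a Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs based on the Łojasiewicz inequality give only a sublinear rate when the exponent exceeds 1/2. We show that this slowdown can be avoided for every continuous subanalytic objective on a sphere, however nonsmooth or degenerate. We construct one deterministic algorithm, given no information about the objective beyond its queries, whose iterates converge to a global minimizer. For all large $k$, the error is at most $2^{-2^{ck}}$ after $k$ exact function evaluations. If the algorithm can only compare function values, the error is at most $2^{-ck}$ after $k$ comparisons. The rates are asymptotic: $c>0$ and the starting index depend on the objective. For deterministic algorithms, both rates are optimal up to the value of $c$. In contrast, on spheres of dimension at least two, $C^2$ smoothness and a Łojasiewicz inequality with exponent above 1/2 do not allow any deterministic algorithm to guarantee more than a polynomial rate. The main tool is a family of nondegenerate point configurations inscribed in level sets.

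**AMS subject classifications:** 65K05, 90C26, 90C56, 32B20

**Key words:** Derivative-free optimization, spherical optimization, subanalytic function, Łojasiewicz property, comparison oracle, convergence rate.

## 1 Introduction

We study the problem
$$\min f(\mathbf x)\qquad\text{s.t. }\mathbf x\in\mathcal S^{n-1}:=\{\mathbf x\in\mathbb R^n:\|\mathbf x\|=1\},\tag{1.1}$$
where $n\ge2$ and $f$ is a black box. A query is either an *evaluation*, which returns $f(\mathbf x)$, or a *comparison*, which returns the sign of $f(\mathbf x)-f(\mathbf x')$. Answers are exact, and only points of the sphere may be queried. We assume that $f$ is continuous and has a subanalytic graph. This class contains all real-analytic and all continuous semi-algebraic functions, and it is closed under sums, products, maxima and minima. It therefore covers tensor Z-eigenvalue problems, Weber problems with Euclidean or geodesic distances, and $\ell_1$-penalized principal component analysis.

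Chen, Xi and Zhang [7] proposed a derivative-free trust region method for (1.1) with a Lipschitz gradient. They assumed bounded model Hessians and the Łojasiewicz inequality
$$|f(\mathbf x)-f(\mathbf x_*)|^\theta\le\mu\|\operatorname{grad}f(\mathbf x)\|\tag{1.2}$$
near a stationary accumulation point $\mathbf x_*$. Their successful iterates converge linearly if $\theta=1/2$, and at the rate $O(k^{-(1-\theta)/(2\theta-1)})$ if $1/2<\theta<1$. The same alternative is familiar from proximal methods [1]. The usual reason for (1.2) to hold is that $f$ is subanalytic [3]. So it is natural to ask whether the slow case belongs to the problem, or only to the inequality used to analyze it.

Fast rates are known under three kinds of additional hypotheses. The first is unimodality or strong convexity, under which comparisons give linear or nearly linear convergence [14, 15]. The second is a prescribed order of growth, together with access to gradients or subgradients. There is a superlinear method for sharp semismooth problems with known optimal value [5], and there are nearly linear local methods for structured problems with quadratic or quartic growth [8, 9]. The third is a bound on the number of nearly optimal cells at each depth of a given partition. Under it, function values give a global error $\exp(-ck/\log k)$ [2]. Recent complexity bounds for general smooth derivative-free optimization [6, 17] are polynomial in the inverse accuracy. To our knowledge, no method was known to converge even linearly on all continuous subanalytic functions.

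We prove that one deterministic algorithm does so, and does much better when values are available. Let $\mathbf x^{(k)}$ be its iterate after $k$ queries. For every continuous subanalytic $f$, there are a global minimizer $\mathbf x_*$ and $c>0$ such that, for all large $k$,
$$\|\mathbf x^{(k)}-\mathbf x_*\|\le\begin{cases}2^{-2^{ck}}&\text{with evaluations},\\ 2^{-ck}&\text{with comparisons}.\end{cases}\tag{1.3}$$
Thus accuracy $\varepsilon$ costs $O(\log\log(1/\varepsilon))$ evaluations or $O(\log(1/\varepsilon))$ comparisons. The function need not be Lipschitz, and its minimizers need not be isolated. Neither its minimum nor its Łojasiewicz exponent is supplied.

For deterministic algorithms, we show that both orders are optimal. We also show that, for $n\ge3$ and each $\theta\in(1/2,1)$, the sublinear case is unavoidable among $C^2$ functions satisfying (1.2). Passing from subanalyticity to the Łojasiewicz inequality therefore discards the information that permits fast convergence.

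The method never tries to reach a kink or the bottom of a valley. It inscribes a configuration of at most $2^{n-1}$ points in a level set. We prove that the configuration can be made to shrink to a minimizer along an analytic curve, while its points stay in the smooth part of $f$ and its defining equations stay nonsingular. The curve is then followed and extrapolated to its end. In one variable, the equation is Fermat's $f(x+w)=f(x)$. Extrapolation of a Puiseux path to a singular endpoint is the idea of the power series endgame [16], and our search for initial data is identification by enumeration [13]. The new ingredient is a suitable path that can be computed from the black box alone.

Like the rates in [7], those in (1.3) are asymptotic. Our constants can be enormous, and we make no claim of practical efficiency. Some dependence on $f$ is necessary, since $\min\{\|\mathbf x-\mathbf a\|-\delta,0\}$ is constant outside an arbitrarily small cap.

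Section 2 constructs the inscribed configurations. Section 3 states the algorithm, and Section 4 proves (1.3). Section 5 contains the lower bounds, and Section 6 concludes.

## 2 Geometry of level sets

### 2.1 Charts and tame sets

We use the inverse Cayley charts of [7] at the two poles $\pm\mathbf e_1$:
$$\mathcal C_\pm(\mathbf z)=\frac{(\pm(4-\|\mathbf z\|^2),\,4\mathbf z)}{4+\|\mathbf z\|^2},\qquad \mathbf z\in\mathbb R^{n-1}.$$
Both maps are 1-Lipschitz. The two images of the cube $\mathcal K=[-2,2]^{n-1}$ cover the sphere.

We call a set *tame* if it is globally subanalytic, that is, definable in the structure $\mathbb R_{\rm an}$. A map is tame if its graph is. Semi-algebraic sets and compact subanalytic sets are tame, so $f$ is tame. We use the following standard facts [10, 11, 12].

- **(T1)** A set defined from tame sets by a first-order formula is tame. A tame subset of $\mathbb R$ is a finite union of points and intervals, and their number is bounded in a tame family. A tame family of nonempty sets has a tame selection.
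- **(T2)** Finitely many tame sets admit a compatible cylindrical decomposition into finitely many connected cells. A given tame function can be made analytic on each open cell of its domain.
- **(T3)** A nonempty tame set $E$ satisfies $\dim(\overline E\setminus E)<\dim E$. Under a coordinate projection, the points whose fibers in $E$ are infinite form a set of dimension less than $\dim E$. A tame subset of $\mathbb R^d$ is nowhere dense exactly when its dimension is less than $d$.
- **(T4)** If $a(t)$ is tame and bounded for small $t>0$, then $a(t^q)$ extends analytically to $t=0$ for some integer $q\ge1$. In particular, for small $t$, a positive tame function exceeds some power $t^\kappa$, and a tame function tending to zero is at most $t^\alpha$ for some $\alpha>0$.

Write $f_*=\min f$. We first dispose of nonisolated minimizers.

**Lemma 2.1.** *There are a chart $\mathcal C\in\{\mathcal C_+,\mathcal C_-\}$, an integer $0\le d\le n-1$, and an injective affine map $A:\mathbb R^d\to\mathbb R^{n-1}$ with rational coefficients, such that $f\circ\mathcal C\circ A$ equals $f_*$ on a nonempty finite set. If $d\ge1$, the set of global minimizers of $f$ has empty interior in the sphere.*

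*Proof.* Among all such triples for which the value $f_*$ is attained, take one with $d$ minimal. If it were attained on an infinite set, some coordinate projection of that set would contain an interval, by (T1). Fixing that coordinate at a rational value would reduce $d$. Finally, an open set of minimizers contains the image of a rational point under a chart, which forces $d=0$. ∎

### 2.2 Level chords

The next lemma replaces minimization along a line by a short chord whose endpoints have equal values. It is essential that this replacement is accurate in the $C^1$ sense.

**Lemma 2.2.** *Let $d\ge1$, let $F$ be continuous and tame near a strict local minimizer $\mathbf u_*\in\mathbb R^d$, and let $Z\subset\mathbb R^d$ be tame and nowhere dense. After an invertible rational linear change of coordinates, write $\mathbf u=(\mathbf p,s)\in\mathbb R^{d-1}\times\mathbb R$ and $\mathbf u_*=(\mathbf p_*,s_*)$. There are an open box $B\ni\mathbf p_*$, tame functions $V,g$ on $B$, a closed nowhere dense tame set $Z'\subset\mathbb R^{d-1}$, a continuous function $\beta>0$ on $B\setminus Z'$, and an analytic function $\ell$ on*
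$$\Omega=\{(\mathbf p,w):\mathbf p\in B\setminus Z',\ 0<w<\beta(\mathbf p)\}$$
*with the following properties.*

*(a) $V$ is continuous and has the strict minimizer $\mathbf p_*$. The function $g$ is continuous on $B\setminus Z'$, and $g(\mathbf p)\to s_*$ as $\mathbf p\to\mathbf p_*$.*

*(b) For $(\mathbf p,w)\in\Omega$ and $\ell=\ell(\mathbf p,w)$, we have $\ell<g(\mathbf p)<\ell+w$. The points $(\mathbf p,\ell)$ and $(\mathbf p,\ell+w)$ lie outside $Z$, the function $F$ is analytic near them, and*
$$F(\mathbf p,\ell)=F(\mathbf p,\ell+w)=:h(\mathbf p,w),\qquad \partial_sF(\mathbf p,\ell)<0<\partial_sF(\mathbf p,\ell+w).$$

*(c) $V$ is analytic on $B\setminus Z'$. There, $h$ and $\nabla_{\mathbf p}h$ extend continuously to $w=0$ with values $V$ and $\nabla V$.*

*Proof.* By (T2), $F$ is analytic on finitely many connected open cells with dense union. By strictness, a cell on which $F$ is constant cannot have $\mathbf u_*$ in its closure. We shrink the neighborhood to avoid such cells. On each other cell, the directions $\mathbf v$ with $\partial_{\mathbf v}F\equiv0$ form a proper subspace. Take a rational direction outside these subspaces as the $s$-axis. By analyticity, $\partial_sF$ vanishes only on a nowhere dense set. We can therefore enlarge $Z$ to a closed nowhere dense tame set outside which, near $\mathbf u_*$, $F$ is analytic and $\partial_sF\ne0$.

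Choose a small open box $B\times I$ around $\mathbf u_*$ on whose closure $\mathbf u_*$ is the only minimizer. Put
$$V(\mathbf p)=\min_{s\in\overline I}F(\mathbf p,s),$$
and let $g(\mathbf p)$ be the least minimizing $s$. By compactness, $V$ is continuous, $\mathbf p_*$ is its strict minimizer, and $g(\mathbf p)\to s_*$. Shrink $B$ so that $g(B)\subset I$.

Take a cell decomposition compatible with $B\times I$, $Z$ and the graph of $g$. Over an open base cell $D\subset B$, the function $g$ is one of the continuous sections. Let $g_-<g<g_+$ be the adjacent sections. The two bands between them are open cells, so they avoid $Z$, and they lie in $B\times I$. Thus $\partial_sF$ has constant sign on each band. Since $g$ is a minimizer, the sign is negative below $g$ and positive above it.

Set $\beta=\min\{g-g_-,g_+-g\}$. For $0<w<\beta(\mathbf p)$, the function
$$s\mapsto F(\mathbf p,s+w)-F(\mathbf p,s)$$
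is negative at $g(\mathbf p)-w$, positive at $g(\mathbf p)$, and has positive derivative in between. Its unique zero $\ell(\mathbf p,w)$ in that interval is tame, and it is analytic by the implicit function theorem. This proves (b), and $h$ extends continuously by $V$.

It remains to treat the gradient. Fix $i\le d-1$ and put $\chi=\partial_ih/(1+|\partial_ih|)$. The graph of $\chi$ has dimension $d$. By (T3), for all $\mathbf p\in D$ outside a tame set of dimension at most $d-2$, the set of cluster values of $\chi$ at $(\mathbf p,0)$ is finite. This set is also connected, being the intersection of the nested compact intervals
$$\overline{\chi\big(\{\mathbf p':\|\mathbf p'-\mathbf p\|<\epsilon\}\times(0,\epsilon)\big)}.$$
Hence $\partial_ih$ has a limit $\lambda\in[-\infty,\infty]$ at $(\mathbf p,0)$. Apply the mean value theorem to $(h(\mathbf p+\epsilon\mathbf e_i,w)-h(\mathbf p,w))/\epsilon$. Letting $w\to0$ and then $\epsilon\to0$ gives $\lambda=\partial_iV(\mathbf p)$ whenever $V$ is differentiable at $\mathbf p$.

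Finally, let $Z'$ be the closure of the union of these exceptional sets, the base cells that are not open, and a nowhere dense tame set outside which $V$ is analytic. ∎

### 2.3 Inscribed trees

Let $\mathbf y=(y_\alpha)\in\mathbb R^{2^d-1}$ be indexed by the binary words of length less than $d$, and let $\mathbf w\in\mathbb R^d$. For each $\omega\in\{0,1\}^d$, define a *vertex* $\mathbf u_\omega(\mathbf y,\mathbf w)\in\mathbb R^d$ by
$$\mathbf u_\omega(\mathbf y,\mathbf w)_i=y_{\omega_1\cdots\omega_{i-1}}+\omega_iw_i,\qquad i=1,\dots,d.\tag{2.1}$$
So the first coordinate takes two values at distance $w_1$. For each of them, the second coordinate takes two values at distance $w_2$, and so on. Write $\mathbf 1$ for the word $1\cdots1$, and put
$$\Psi_\omega(\mathbf y,\mathbf w)=F(\mathbf u_\omega)-F(\mathbf u_{\mathbf 1}),\qquad\omega\ne\mathbf 1.\tag{2.2}$$
For fixed $\mathbf w$, the system $\Psi=0$ is square.

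**Definition 2.1.** *The pair $(\mathbf y,\mathbf w)$ is a regular tree for $F$ if $F$ is $C^2$ near every vertex, $\Psi=0$, the Jacobian $D_{\mathbf y}\Psi$ is invertible, and $\partial_dF(\mathbf u_{\mathbf 1})>0$. For $d=0$, these conditions are void.*

For example, let $F(p,s)=|s-\sin p|+(p-p_*)^{10}$, and put $p_\pm=p_*\pm w_1/2$. The four points with $p\in\{p_-,p_+\}$ and $s=\sin p\pm w_2/2$ form a regular tree. They straddle the curved kink without touching it.

**Theorem 2.1.** *Let $F$ be continuous and tame near a strict local minimizer $\mathbf u_*\in\mathbb R^d$, and let $Z$ be tame and nowhere dense. After an invertible rational linear change of coordinates, there are positive integers $\nu_1,\dots,\nu_d$ and a curve $\mathbf y(t)$, analytic near $t=0$, with the following properties. Put*
$$\mathbf w(t)=(t^{\nu_1},\dots,t^{\nu_d}).\tag{2.3}$$
*For all small $t>0$, the pair $(\mathbf y(t),\mathbf w(t))$ is a regular tree with no vertex in $Z$. At $t=0$, every vertex equals $\mathbf u_*$.*

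*Proof.* We use induction on $d$, the case $d=0$ being trivial. Apply Lemma 2.2, and then the induction hypothesis to $V$ and $Z'$. The resulting linear change of $\mathbf p$ does not affect (a)–(c). We obtain regular trees $(\mathbf y'(t),\mathbf w'(t))$ for $V$. Their vertices $\mathbf p_\alpha(t)$, $\alpha\in\{0,1\}^{d-1}$, lie in $B\setminus Z'$ and tend to $\mathbf p_*$.

Fix a small $t>0$. For $\mathbf y'$ near $\mathbf y'(t)$, write $\mathbf p_\alpha=\mathbf u_\alpha(\mathbf y',\mathbf w'(t))$ and consider
$$h(\mathbf p_\alpha,w)-h(\mathbf p_{\mathbf 1},w)=0,\qquad\alpha\ne\mathbf 1.\tag{2.4}$$
By (c), these equations and their Jacobian in $\mathbf y'$ are continuous up to $w=0$. At $w=0$, they have the nonsingular solution $\mathbf y'(t)$. By the implicit function theorem, they have a nonsingular solution for every small $w>0$, and it tends to $\mathbf y'(t)$ as $w\to0$.

Extend this solution by $y_\alpha=\ell(\mathbf p_\alpha,w)$ for the words $\alpha$ of length $d-1$, and take $w_d=w$. An invertible linear recombination turns $\Psi=0$ into
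$$F(\mathbf p_\alpha,y_\alpha+w)-F(\mathbf p_\alpha,y_\alpha)=0\quad(\text{all }\alpha),\qquad F(\mathbf p_\alpha,y_\alpha)-F(\mathbf p_{\mathbf 1},y_{\mathbf 1})=0\quad(\alpha\ne\mathbf 1).$$
These equations hold. By (b), the Jacobian of the first group in the new unknowns is diagonal with positive entries. Its Schur complement in the full Jacobian is the Jacobian of (2.4). Hence the full Jacobian is invertible. The other conditions of Definition 2.1 follow from (b).

Thus, for all small $w>0$, there is a regular tree with chord lengths $(\mathbf w'(t),w)$ that avoids $Z$ and whose vertices are within distance $t$ of the corresponding points $(\mathbf p_\alpha(t),g(\mathbf p_\alpha(t)))$. This is a first-order condition on $(t,w)$. The supremum $w_0(t)$ of those $w_0\le1$ for which it holds throughout $0<w<w_0$ is therefore tame and positive. By (T4), $t^{\nu_d}<w_0(t)$ for some positive integer $\nu_d$ and all small $t$.

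By (T1), we can select such a tree $\mathbf y(t)$ tamely, with $w=t^{\nu_d}$. Its vertices tend to $\mathbf u_*$ by (a). The entries of $\mathbf y(t)$ are coordinates of vertices, so they are bounded. By (T4), replacing $t$ by a suitable power $t^q$ makes the curve analytic at zero. ∎

## 3 A derivative-free extrapolation algorithm

The curve in Theorem 2.1 has unknown real coefficients. However, its equations are specified by finitely many rational numbers, and finitely many digits suffice to start following it. We call such data a *seed*. A seed consists of:

- a chart $\mathcal C$, an integer $0\le d\le n-1$, and a rational affine map $A:\mathbb R^d\to\mathbb R^{n-1}$;
- positive integers $\nu_1,\dots,\nu_d$, $L$ and $j_0$;
- a polynomial map $P:\mathbb R\to\mathbb R^{2^d-1}$ with rational coefficients.

There are countably many seeds, and we fix an effective enumeration of them. For a given seed, put $F=f\circ\mathcal C\circ A$. Using (2.3), we now regard $\mathbf u_\omega$ and $\Psi$ as functions of $(\mathbf y,t)$. Stage $j$ of the algorithm works at the scale
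$$t_j=2^{-2^j},\qquad\text{so that}\quad t_{j+1}=t_j^2.$$

### 3.1 Correction

At stage $j$, for given $t$ and $r>0$, we compute a residual $\widetilde\Psi(\mathbf y)$ as follows. With evaluations, $\widetilde\Psi(\mathbf y)=\Psi(\mathbf y,t)$. With comparisons, the component $\widetilde\Psi_\omega(\mathbf y)$ is obtained by bisection for the equation
$$F(\mathbf u_{\mathbf 1}+\tau\mathbf e_d)=F(\mathbf u_\omega),\qquad\tau\in[-t_j^L,t_j^L].\tag{3.1}$$
The bisection proceeds as if the left side were increasing. It returns the midpoint once the interval has length at most $r^2$.

An *$r$-correction* is the finite-difference Newton step
$$\mathbf y^+=\mathbf y-J^{-1}\widetilde\Psi(\mathbf y),\qquad J\mathbf e_l=\frac{\widetilde\Psi(\mathbf y+r\mathbf e_l)-\widetilde\Psi(\mathbf y)}{r}.\tag{3.2}$$
For $d=0$, there is nothing to correct.

### 3.2 The algorithm

---

**Algorithm 3.1: Extrapolation of inscribed trees**

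**Step 0: Initialization.** Take the next seed and set $j=j_0$. Whenever a seed is rejected, return to this step.

**Step 1: Predict and correct.** For $i=1,\dots,9L$, set $t=it_j$ and start from $P(t)$. Apply a $t_j^{4L}$-correction and then a $t_j^{6L}$-correction, obtaining $\mathbf y_i$. Reject the seed if a matrix $J$ is singular.

**Step 2: Extrapolate.** Replace $P$ by the polynomial of degree less than $9L$ with $P(it_j)=\mathbf y_i$. The new iterate is
$$\mathbf x_j=\mathcal C\big(A(\mathbf u_{\mathbf 1}(P(0),0))\big).$$

**Step 3: Test the rate.** Reject the seed if $j>j_0$ and $\|\mathbf x_j-\mathbf x_{j-1}\|>t_j$.

**Step 4: Test global optimality.** If $j=2^m$ for an integer $m\ge1$, divide $\mathcal K$ into $m^{n-1}$ equal cubes and let $\mathcal G_m$ be the set of their centers. Reject the seed if more than $m^{n-3/2}$ of the values $f(\mathcal C_\pm(\mathbf z))$, $\mathbf z\in\mathcal G_m$, are strictly below $f(\mathbf x_j)$.

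**Step 5.** Increase $j$ by one and go to Step 1.

---

Every stage is finite, and all queries are feasible. Step 1 uses at most $18L\cdot4^d$ evaluations, or $O(L^24^d2^j)$ comparisons. Up to stage $j$, Step 4 uses $O((\log j)^n)$ queries in total. We write $\mathbf x^{(k)}$ for the most recent iterate before query $k+1$, taking $\mathbf e_1$ if there is none.

## 4 Convergence analysis

We say that a seed *survives* if it is never rejected when it is run. We first show that every surviving seed solves the problem. We then show that one exists.

**Lemma 4.1.** *The iterates of a surviving seed converge to a global minimizer $\mathbf x_*$, and $\|\mathbf x_j-\mathbf x_*\|\le t_j$.*

*Proof.* Step 3 gives convergence and the bound $\sum_{i>j}t_i\le t_j$. Suppose $f(\mathbf x_*)>f_*$. In one of the charts, $f$ is below $(f(\mathbf x_*)+f_*)/2$ on a nonempty open subset of $\mathcal K$. For large $m$, this subset contains a fixed positive fraction of $\mathcal G_m$. Since $f(\mathbf x_j)\to f(\mathbf x_*)$, Step 4 eventually rejects the seed. ∎

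Now take $\mathcal C,d,A$ from Lemma 2.1. Apply Theorem 2.1 at one of the finitely many global minimizers $\mathbf u_*$ of $F$, and absorb the change of coordinates into $A$. This fixes the exponents $\nu_i$ and the curve $\mathbf y(t)$. Put $\bar{\mathbf x}=\mathcal C(A(\mathbf u_*))$.

If $d=0$, a seed with these data has the constant iterate $\bar{\mathbf x}$ and survives. In the next three lemmas, we assume $d\ge1$.

**Lemma 4.2.** *For either type of query, there is an integer $\kappa$ with the following property. Fix $L>\kappa$, and let $j$ be sufficiently large. If $t\in[t_j,9Lt_j]$, $0<r\le t_j^{4L}$ and $\|\mathbf y-\mathbf y(t)\|\le r$, then the $r$-correction is defined and*
$$\|\mathbf y^+-\mathbf y(t)\|\le r^{3/2}.$$

*Proof.* We first identify the function $H$ that the residual approximates. With evaluations, $H=\Psi$.

With comparisons, choose a tame $\eta(t)>0$ such that $F$ is $C^2$ and $\partial_dF>0$ within distance $2\eta(t)$ of $\mathbf u_{\mathbf 1}(\mathbf y(t),t)$. For $\|\mathbf y-\mathbf y(t)\|<\eta(t)$, let $H_\omega(\mathbf y,t)$ be the unique solution $\tau\in(-\eta(t),\eta(t))$ of the equation in (3.1), when one exists. Then $H$ is tame. By the implicit function theorem, $H(\cdot,t)$ is defined and $C^2$ near $\mathbf y(t)$. At that point,
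$$H=0,\qquad D_{\mathbf y}H=D_{\mathbf y}\Psi/\partial_dF(\mathbf u_{\mathbf 1}).$$

In both cases, $M=D_{\mathbf y}H(\mathbf y(t),t)$ is invertible. For each small $t>0$, every sufficiently small $\delta\in(0,1]$ satisfies the following conditions: $H(\cdot,t)$ is $C^2$ on the open ball of radius $\delta$ around $\mathbf y(t)$, the bounds
$$\|M^{-1}\|,\ \|D_{\mathbf y}H\|,\ \|D^2_{\mathbf y}H\|\le1/\delta\tag{4.1}$$
hold there, and $\delta\le\eta(t)$ in the comparison case. These are first-order conditions, and they persist when $\delta$ decreases. By (T1) and (T4), they hold with $\delta=t^\kappa$ for some integer $\kappa\ge1$.

Let $L>\kappa$ and let $j$ be large. The points used in (3.2) are within $2r<\delta$ of $\mathbf y(t)$. At these points, $\|H\|\le2r/\delta<t_j^L<\delta$. In the comparison case, the interval in (3.1) thus contains the root, and the left side is increasing on it. So in both cases $|\widetilde\Psi_\omega-H_\omega|\le r^2$.

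Taylor's theorem now gives, with $C$ depending only on $d$,
$$\|J-M\|\le Cr/\delta,\qquad\|\widetilde\Psi(\mathbf y)-M(\mathbf y-\mathbf y(t))\|\le Cr^2/\delta.$$
Moreover, $r^{1/2}/\delta^2\le t_j^{2L-2\kappa}\to0$. For large $j$, it follows that $J$ is invertible with $\|J^{-1}\|\le2/\delta$, and
$$\|\mathbf y^+-\mathbf y(t)\|\le\|J^{-1}\|\,\|J(\mathbf y-\mathbf y(t))-\widetilde\Psi(\mathbf y)\|\le4Cr^2/\delta^2\le r^{3/2}.\qquad∎$$

The region in which correction works shrinks like a power of $t$. Extrapolation of a fixed high order stays inside it, even though $t$ is squared at every stage.

**Lemma 4.3.** *Fix $L>\kappa$. For every sufficiently large $j_0$, there is a rational initial polynomial $P$ such that Steps 1 and 3 never reject the seed, and all its iterates satisfy $\|\mathbf x_j-\bar{\mathbf x}\|\le t_j^3$.*

*Proof.* We show that the polynomial entering stage $j$ satisfies
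$$\|P(it_j)-\mathbf y(it_j)\|\le t_j^{4L},\qquad i=1,\dots,9L.\tag{4.2}$$
At $j=j_0$, this is arranged by interpolating rational approximations. Suppose it holds at stage $j$. Two applications of Lemma 4.2 give $\|\mathbf y_i-\mathbf y(it_j)\|\le t_j^{9L}$.

The curve $\mathbf y$ is analytic near zero. Hence its exact interpolant at these $9L$ nodes has error $O(t_j^{9L})$ on $[0,9Lt_j]$. The Lagrange basis polynomials are bounded on that interval by a constant depending only on $L$. The new polynomial therefore satisfies
$$\max_{0\le t\le9Lt_j}\|P(t)-\mathbf y(t)\|\le Ct_j^{9L}\le t_j^{8L}=t_{j+1}^{4L},\tag{4.3}$$
where $C$ is independent of $j$ and $j_0$, and $j_0$ is large. This proves (4.2) at stage $j+1$.

At $t=0$, (4.3) gives $\|\mathbf x_j-\bar{\mathbf x}\|\le\|DA\|t_j^{8L}\le t_j^3$. Finally, $\|\mathbf x_j-\mathbf x_{j-1}\|\le t_j^3+t_j^{3/2}\le t_j$, so Step 3 is passed. ∎

**Lemma 4.4.** *If $j_0$ is sufficiently large, the seed of Lemma 4.3 survives.*

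*Proof.* Only Step 4 remains. Fix either chart $\mathcal C_\pm$, and put
$$E_r=\Big\{\mathbf z\in\mathcal K:\ f(\mathcal C_\pm(\mathbf z))\le\max_{\mathbf x\in\mathcal S^{n-1},\ \|\mathbf x-\bar{\mathbf x}\|\le r}f(\mathbf x)\Big\}.$$
As $r\downarrow0$, these compact sets decrease to a set of global minimizers, which has empty interior by Lemma 2.1. Let $\rho(r)$ be the largest side of an axis-parallel cube in $E_r$, or zero if there is none. By compactness, $\rho(r)\to0$. By (T4), $\rho(r)\le r^\alpha$ for some $\alpha>0$ and all small $r$.

Let $j=2^m$ be large, and put $r=t_j$ and $\lambda=1/m$. Then $\rho(r)<\lambda$. Define
$$E^0=E_r,\qquad E^i=\{\mathbf z:\mathbf z+[0,\lambda]\mathbf e_i\subset E^{i-1}\},\quad i=1,\dots,n-1.$$
The last set is empty, because $E_r$ contains no cube of side $\lambda$.

By (T1), a line parallel to $\mathbf e_i$ meets $E^{i-1}$ in at most $b$ intervals or points, where $b$ is independent of $i$, $r$, $\lambda$ and the line. It therefore meets $E^{i-1}\setminus E^i$ in at most $b$ intervals of length at most $\lambda$. The grid spacing is $4/m$, so these contain at most $b$ grid points. Summing over grid lines and over $i$ gives
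$$|E_r\cap\mathcal G_m|\le(n-1)b\,m^{n-2}.$$
Every grid point counted in Step 4 belongs to $E_r$ for its chart. For large $m$, the total is thus below $m^{n-3/2}$. ∎

**Theorem 4.1.** *Let $f:\mathcal S^{n-1}\to\mathbb R$ be continuous and subanalytic. Run Algorithm 3.1 with exact evaluations or with exact comparisons. There are a global minimizer $\mathbf x_*$ and constants $c>0$ and $k_0$, depending on $f$ and on the type of query, such that (1.3) holds for all $k\ge k_0$. The same bounds hold for $f(\mathbf x^{(k)})-f_*$.*

*Proof.* A surviving seed exists, by Lemma 4.4 or the observation for $d=0$. The finitely many seeds preceding the first survivor use finitely many queries. The algorithm then runs that survivor forever, and Lemma 4.1 applies to it.

For some constant $c_1$ and all large $j$, stage $j$ is complete after at most $c_1j$ evaluations, or $c_12^j$ comparisons. From then on, the error is at most $t_j=2^{-2^j}$. This gives (1.3).

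Finally, the maximum of $f-f_*$ within distance $r$ of $\mathbf x_*$ is a tame function of $r$ tending to zero. By (T4), it is at most a positive power of $r$. Decreasing $c$ and increasing $k_0$ gives the bounds on the function values. ∎

Two extensions of the bounds on the iterates are immediate. The comparison version is unchanged if $f$ is composed with any strictly increasing function. Also, the theorem applies to every feasible set given as the image of a sphere under a known Lipschitz tame map, such as a ball or a simplex.

## 5 Lower bounds

In this section, an algorithm is any deterministic rule that chooses queries and outputs $\mathbf x^{(k)}\in\mathcal S^{n-1}$ from the previous answers. With evaluations, we list its queries and outputs alternately as $\mathbf q_1,\mathbf q_2,\dots$, so that $\mathbf q_{2k}=\mathbf x^{(k)}$. We treat all of these points as queries.

### 5.1 Optimality of the two rates

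Part (a) below is the usual counting argument for comparison methods [18]. Part (b) adapts the adversary technique for root finding in [4].

**Theorem 5.1.** *Let $n\ge2$.*

*(a) For every deterministic comparison algorithm and almost every $\mathbf a\in\mathcal S^{n-1}$, the outputs on $f(\mathbf x)=-\mathbf a^T\mathbf x$ satisfy $\|\mathbf x^{(k)}-\mathbf a\|\ge4^{-k}$ for all large $k$.*

*(b) For every deterministic evaluation algorithm, there are a real-analytic $f$ with a unique, nondegenerate minimizer $\mathbf x_*$ and a constant $C$ such that $\|\mathbf x^{(k)}-\mathbf x_*\|\ge2^{-C9^k}$ for all $k\ge1$.*

*Proof.* (a) There are at most $3^k$ possible outputs after $k$ comparisons. Their $4^{-k}$-neighborhoods have total measure $O((3/4)^k)$. The Borel–Cantelli lemma gives the claim.

(b) Let $\mathcal N$ be a small $C^2$ neighborhood of $f_0=-x_1$ on the sphere. Its members are uniformly smooth and strongly convex in a fixed chart ball containing all their global minimizers. Hence each $f\in\mathcal N$ has a unique, nondegenerate minimizer $\mathbf m(f)$, and for $f,\tilde f\in\mathcal N$,
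$$C_1^{-1}\|\operatorname{grad}\tilde f(\mathbf m(f))\|\le\|\mathbf m(\tilde f)-\mathbf m(f)\|\le C_1\|\operatorname{grad}\tilde f(\mathbf m(f))\|.\tag{5.1}$$

Suppose $f_k$ gives the answers at $\mathbf q_1,\dots,\mathbf q_k$. These answers determine $\mathbf q_{k+1}$. Put $\mathbf m_k=\mathbf m(f_k)$, take a unit vector $\mathbf v_k\perp\mathbf m_k$, and define
$$\psi_k(\mathbf x)=\mathbf v_k^T\mathbf x\prod_{i\le k}\|\mathbf x-\mathbf q_i\|^2,\qquad\Pi_k=\prod_{i\le k}\|\mathbf m_k-\mathbf q_i\|^2,\qquad\epsilon_k=\epsilon2^{-k^2}.$$
We choose $f_{k+1}$ from $f_k$ and $f_k+\epsilon_k\psi_k$. Both preserve the earlier answers. On each complex ball, the polynomials $\psi_k$ grow at most exponentially in $k$. So, for small $\epsilon$, all choices remain in $\mathcal N$ and converge to an entire function $f\in\mathcal N$.

By (5.1), the two candidate minimizers are at least $\epsilon_k\Pi_k/C_1$ apart. We can thus arrange that
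$$\delta_{k+1}:=\|\mathbf m_{k+1}-\mathbf q_{k+1}\|\ge\epsilon_k\Pi_k/(2C_1).$$
Also, for each $i\le k$,
$$\|\mathbf m_{k+1}-\mathbf m_k\|\le C_1\epsilon_k\Pi_k\le C_1\epsilon_k4^k\|\mathbf m_k-\mathbf q_i\|.$$
Take $\epsilon$ so small that $\sum_kC_1\epsilon_k4^k\le1/2$. Then $\|\mathbf m_k-\mathbf q_i\|\ge\delta_i/2$ for all $k\ge i$, and the same holds for the limit $\mathbf x_*=\mathbf m(f)$.

The numbers $a_k=\log_2(2/\delta_k)$ therefore satisfy $a_{k+1}\le C_2+k^2+2\sum_{i\le k}a_i$. This gives $a_k=O(3^k)$, and $\|\mathbf x^{(k)}-\mathbf x_*\|\ge2^{-a_{2k}}$. ∎

### 5.2 The Łojasiewicz property alone

We finally show that (1.2) cannot replace subanalyticity in Theorem 4.1. Hiding a minimizer at the end of a narrow path is a classical device [19]. We nest such paths at infinitely many scales, with distortion small enough to preserve the exponent.

**Theorem 5.2.** *Let $n\ge3$ and $\theta\in(1/2,1)$. There is $\sigma>0$ with the following property. For every deterministic evaluation algorithm, there is $f\in C^2(\mathcal S^{n-1})$ whose only stationary points are a minimizer $\mathbf x_*$ and a maximizer, which satisfies (1.2) with exponent $\theta$ at both, and for which*
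$$\|\mathbf x^{(k)}-\mathbf x_*\|\ge k^{-\sigma}\qquad\text{for infinitely many }k.$$

*Proof.* **One scale.** Write $\mathbf z=(s,\mathbf v)\in\mathbb R\times\mathbb R^{n-2}$, and let $\mathbf e$ be a unit vector in $\mathbb R^{n-2}$. Fix a smooth function $\chi\ge0$ that equals one on $[-1,2]\times\{\|\mathbf v\|\le1/2\}$ and is supported in $(-3,3)\times\{\|\mathbf v\|<1\}$. Let $(s,\mathbf v)\mapsto(\tau(s,\mathbf v),\mathbf v)$ be the time-one flow of $-\chi\,\partial_s$.

Given an integer $q\ge2$, put $\eta=1/(4q)$ and divide $[1/4,3/4]$ into $2q$ equal intervals. Consider smooth functions $\gamma:\mathbb R\to[0,1]$ that vanish for $s\le1/4$ and are constant for $s\ge3/4$. On each of the $2q$ intervals, $\gamma$ is either constant or a *ramp*, meaning an affine rescaling of a fixed smooth step. Define
$$T(s,\mathbf v)=(\tau(s,\mathbf v/\eta),\mathbf v),\qquad S(s,\mathbf v)=(s,\mathbf v+\gamma(s)\mathbf e),\qquad\psi=S\circ T\circ S^{-1}.$$
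With $\mathbf c=(1,\gamma(1)\mathbf e)$, this diffeomorphism has four properties.

1. It is the identity outside $B(0,4)$, and wherever $\|\mathbf v-\gamma(s)\mathbf e\|\ge\eta$.
2. Its value at $(s,\mathbf v)$ depends only on the restriction of $\gamma$ to $(-\infty,s]$, since $\tau\le s$.
3. It equals $\mathbf z-\mathbf c$ on $B(\mathbf c,\eta/2)$.
4. The norms of $D\psi$, $(D\psi)^{-1}$ and $D^2\psi$ are at most $q^{C_0}$, where $C_0$ depends only on $n$.

An adversary can answer $q$ queries to $\psi$ while keeping $\mathbf c$ at distance at least $\eta$ from all of them. Start with $\gamma=0$. When a query arrives, take the first interval after the previous ramp whose interior contains the $s$-coordinate of no query so far. Insert a ramp there, leading to a new final height at distance at least $\eta$ from all queried values of $\mathbf e^T\mathbf v$. Such a height exists because $2\eta q<1$. Then answer the query.

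Earlier answers to the left of the ramp are preserved by property 2. Those to its right are preserved by property 1, which applies to both the old and the new height. At most $q$ intervals are skipped and $q$ are used, so there are enough intervals.

**All scales.** Fix a small $a>0$. Start with $\mathbf c_0=0$ and $r_0=1/2$, and write $B_m=B(\mathbf c_m,r_m)$. In phase $m$, run the adversary for the next $q_m=\lceil r_m^{-a}\rceil$ queries, in the chart $\mathcal C_+$, with
$$\psi_m(\mathbf z)=\mathbf c_m+\frac{r_m}{8}\,\psi\Big(\frac{8(\mathbf z-\mathbf c_m)}{r_m}\Big).$$
Then set $\mathbf c_{m+1}=\mathbf c_m+r_m\mathbf c/8$ and $r_{m+1}=r_m/(64q_m)$. We have $B_{m+1}\subset B(\mathbf c_m,r_m/2)$, so the balls shrink to a point $\mathbf z_*$. The queries of phase $m$ are at distance at least $2r_{m+1}$ from $\mathbf c_{m+1}$.

Let $\Phi$ be the identity outside $B_0$, let $\Phi=\psi_m-\mathbf c_m$ on $B_m\setminus B_{m+1}$, and put $\Phi(\mathbf z_*)=0$. By properties 1 and 3, $\Phi$ is continuous, and it is a smooth local diffeomorphism away from $\mathbf z_*$. Choose $2<\beta<1/(1-\theta)$ and define
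$$f(\mathcal C_+(\mathbf z))=G(\Phi(\mathbf z)),\qquad G(\mathbf z)=\|\mathcal C_+(\mathbf z)-\mathbf e_1\|^\beta,\qquad f(-\mathbf e_1)=2^\beta.$$
A query in phase $m$ is answered using $\psi_m$ if it lies in $B_m$, and by the formulas already fixed otherwise. No query made up to that phase lies in $B_{m+1}$, so all answers agree with the final $f$.

**Regularity.** On $B_m\setminus B_{m+1}$, we have $r_{m+1}\le\|\Phi\|\le r_m$. With $b=aC_0$, property 4 gives
$$\|D\Phi\|,\ \|(D\Phi)^{-1}\|\le C\|\Phi\|^{-b},\qquad\|D^2\Phi\|\le C\|\Phi\|^{-1-b}.$$
Near zero, $G\asymp\|\mathbf z\|^\beta$, $\|\nabla G\|\asymp\|\mathbf z\|^{\beta-1}$ and $\|\nabla^2G\|=O(\|\mathbf z\|^{\beta-2})$. Hence, near $\mathbf z_*$,
$$C^{-1}\|\Phi\|^{\beta-1+b}\le\|\nabla(G\circ\Phi)\|\le C\|\Phi\|^{\beta-1-b},\qquad\|\nabla^2(G\circ\Phi)\|\le C\|\Phi\|^{\beta-2-2b}.$$
Take $a$ so small that $2b<\beta-2$ and $\beta-1+b\le\beta\theta$. The first two derivatives then tend to zero at $\mathbf z_*$, so $f$ is $C^2$. The lower bound gives (1.2) at $\mathbf x_*=\mathcal C_+(\mathbf z_*)$. The only other stationary point is $-\mathbf e_1$. It is a nondegenerate maximum, so (1.2) holds there with exponent $1/2$, and hence with exponent $\theta$.

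**The rate.** Phase $m$ contains an output $\mathbf x^{(k)}$ with $2k\ge q_m-1$. Its distance from $\mathbf x_*$ is at least a fixed multiple of $r_{m+1}\ge q_m^{-1-1/a}/64$. The theorem follows with $\sigma=2+1/a$. ∎

## 6 Conclusions

For continuous subanalytic objectives on a sphere, a single deterministic algorithm converges to a global minimizer doubly exponentially fast with exact evaluations, and linearly with comparisons. Degeneracy and nonsmoothness affect only the constants, and no deterministic algorithm improves the form of either rate. For $n\ge3$, the sublinear alternative of the Łojasiewicz analysis is unavoidable on the larger class of $C^2$ functions that merely satisfy the inequality. Our algorithm finds its seed by exhaustive search and may use exponentially many vertices. It remains open whether a descent method such as that of [7] can supply the seed efficiently, and when smaller configurations suffice.
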